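# Sharp convergence orders of the Rayleigh–Ritz and refined Rayleigh–Ritz methods for delay eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly Ritz values can converge for $T(\lambda)=-\lambda I+A_0+A_1e^{-\lambda}$, with the desired eigenvalue shifted to zero. Let $\varepsilon$ be the deviation of the eigenvector from a subspace of dimension $m\ge2$. Suppose that $\|A_0\|+\|A_1\|\le R$ with $2\le R\le e^m$, and put $d=\sqrt{m\log(1+R/m)}$. For $\varepsilon\le e^{-Cmd}$, we prove that the worst-case error of the best Ritz value lies between $d\,\varepsilon^{C/(md)}$ and $d\,\varepsilon^{c/(md)}$, with absolute constants $c,C>0$. The lower bound holds for a real problem with a well-conditioned simple eigenpair. As $\varepsilon\to0$, neither the Ritz vector nor the refined Ritz vector of that problem has a better order than its Ritz value. Without a bound on the coefficients, the worst-case order at a simple eigenvalue is exactly $2/(m(m+3))$ for both the Ritz value and the refined Ritz vector, compared with $1/m$ for the standard eigenvalue problem. For Hermitian coefficients and a real eigenvalue, the order of the best Ritz value is at least $1/m$.

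## 1. Introduction

Consider the delay eigenvalue problem
$$
T(\lambda)x=0,\qquad T(\lambda)=-\lambda I+A_0+A_1e^{-\tau\lambda},\tag{1.1}
$$
where $A_0,A_1\in\mathbb C^{n\times n}$ and $\tau>0$. It governs the stability of $\dot x(t)=A_0x(t)+A_1x(t-\tau)$ and is one of the basic nonlinear eigenvalue problems (NEPs) [5]. Let $(\lambda_*,x_*)$ be the desired eigenpair, with $\|x_*\|=1$ in the 2-norm. The eigenvalue is *simple* if it is a simple zero of $\det T$. Equivalently, $T(\lambda_*)$ has rank $n-1$ and $y^HT'(\lambda_*)x_*\ne0$ for a left eigenvector $y$. Its condition number is then $\|y\|/|y^HT'(\lambda_*)x_*|$.

Multiplying $T$ by $\tau$ and using $\tau(\lambda-\lambda_*)$ as the variable preserves the form (1.1). We therefore assume throughout that
$$
\tau=1,\qquad \lambda_*=0,\qquad \|A_0\|+\|A_1\|\le R.\tag{1.2}
$$
In the original variables, $R$ bounds $\tau(\|A_0-\lambda_*I\|+|e^{-\tau\lambda_*}|\,\|A_1\|)$.

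Let $W$ be an orthonormal basis of an $m$-dimensional subspace $\mathcal W$, $m\ge2$. The Rayleigh–Ritz method solves the projected problem for
$$
B(\lambda)=W^HT(\lambda)W=-\lambda I+B_0+B_1e^{-\lambda}.
$$
If $B(\mu)z=0$ and $\|z\|=1$, then $\mu$ is a Ritz value and $\widetilde x=Wz$ is a Ritz vector. The refined method [6, 9] replaces $\widetilde x$ by a minimizer $\widehat x$ of $\|T(\mu)v\|$ over unit vectors $v\in\mathcal W$. The quality of the subspace is measured by the deviation
$$
\varepsilon=\sin\angle(x_*,\mathcal W).
$$
We always take $\mu$ to be a Ritz value nearest to $\lambda_*$. A lower bound for $|\mu|$ therefore applies to every rule for selecting a Ritz value. An error comparable to $\varepsilon^\alpha$ is said to have *order* $\alpha$.

For the standard eigenvalue problem, Jia and Stewart [8] prove that $\mu$ has order at least $1/m$. This order is attained; see Shao [13, Example 2]. Jia and Zheng [9] carry the analysis over to NEPs and give the estimate $O(\varepsilon^{1/m_\mu})$, where $m_\mu$ is the size of the largest Jordan block of $\mu$. Their hypotheses allow $B$ at most $m$ eigenvalues in the region considered, counted with multiplicity, so $m_\mu\le m$. Jia and Liu [7] extend the theory to invariant pairs, assuming that the projected problems are regular.

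Shao [13, Example 3] shows that convergence can fail when projected pencils approach a singular pencil. The same paper proves that a randomized extraction has order one with high probability. Such a failure cannot occur for (1.1), since the term $-\lambda I$ keeps every projection regular. On the other hand, $B$ usually has infinitely many eigenvalues, and nothing limits the number near $\lambda_*$ to $m$.

We ask what can be guaranteed for (1.1) with no hypothesis on $B$. The answer is expressed by
$$
d=\sqrt{m\log(1+R/m)}.\tag{1.3}
$$
For $2\le R\le e^m$, we prove nonasymptotic upper and lower bounds showing that the worst-case order is $1/(md)$, up to absolute constant factors. For unrestricted $R$ we find the order exactly.

| Size of the coefficients | Worst-case order of $\mu$ |
|---|---|
| $2\le R\le m$ | $\Theta\big(1/(m\sqrt R)\big)$ |
| $m\le R\le e^m$ | $\Theta\big(1/(m^{3/2}\sqrt{\log(1+R/m)})\big)$ |
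| unrestricted | exactly $2/(m(m+3))$ |

Thus the order $1/m$ does not extend even to one delay and a well-conditioned eigenpair, and refinement does not restore it.

Our examples come from zeros of high multiplicity. The classical Pólya–Szegő bound [12, Part III, Problem 206.2] limits the multiplicity of a zero of an exponential polynomial by its number of coefficients. Zeros of maximal multiplicity for scalar delay equations are studied by Mazanti, Boussaada and Niculescu [11]. Here we need matrices of prescribed size and norm.

The square root in (1.3) has a scalar predecessor in the bound of Borwein, Erdélyi and Kós [3] for the multiplicity of a zero of a polynomial with bounded coefficients. We also use Hermite's contour integral (see [10]), nodes at the squares as in Špalek [14], and a two-chain determinantal representation related to those in [2]. The exact order uses determinantal representations of plane curves [1, 4].

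Section 2 proves the upper bound and section 3 the lower bound. Section 4 treats the two approximate eigenvectors. Section 5 removes the restriction on $R$, treats Hermitian coefficients and gives a small example. Section 6 concludes. The letters $c,C$, with or without numerical subscripts, denote positive absolute constants.

## 2. Convergence of the Ritz value

In this section and the next, $2\le R\le e^m$. We will use
$$
1\le d\le\min\{m,\sqrt R\},\qquad \log R\le3d.\tag{2.1}
$$
The first inequalities follow from monotonicity of $d$ in $m$ and $R$, and from $\log(1+R/m)\le\min\{R/m,\log R\}$. For the last one, if $R\le m$ then $d^2\ge R\log2$ and $\log R\le\sqrt R$. If $R\ge m$, then $\log m\le\sqrt m\le d/\sqrt{\log2}$ and $\log(1+R/m)=d^2/m\le d$.

Write
$$
f(\lambda)=\det(-B(\lambda))=\sum_{i+j\le m}c_{ij}\lambda^ie^{-j\lambda},\qquad M(r)=\max_{|\lambda|\le r}|f(\lambda)|.\tag{2.2}
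$$
Note that $c_{m0}=1$. The following lemma shows that $f$ cannot be very small on the whole disc of radius $d$.

**Lemma 2.1.** *For every $m$-dimensional subspace, $M(d)\ge e^{-C_1md}$.*

*Proof.* **Case $R\le m$.** The function $g(\lambda)=f(\lambda)/(\sqrt2(\lambda+R))^m$ is analytic and bounded by one on $\operatorname{Re}\lambda\ge0$. Since $\sigma_{\min}(B(2R))\ge R$, we have $|g(2R)|\ge(3\sqrt2)^{-m}$.

On the segment $[-\mathrm id,\mathrm id]$ we have $|g|\le M(d)$. The harmonic measure of this segment at $2R$ is
$$
\frac2\pi\arctan\frac d{2R}\ge\frac d{4R}.
$$
The two-constants theorem gives $M(d)\ge e^{-6mR/d}\ge e^{-9md}$.

**Case $R>m$.** We construct a linear functional that nearly isolates $c_{m0}$. Put
$$
J=\max\{8,\lceil\log(1+R/m)\rceil\}\le12d^2/m,\qquad \alpha=8/\sqrt J,
$$
and define the entire functions
$$
\psi(s)=s\prod_{k=1}^J\Big(1-\frac sk\Big)\cdot\Big(\frac{\sin\alpha\sqrt s}{\alpha\sqrt s}\Big)^{2J+2},\qquad q(s)=\psi(s)^m=\sum_kq_ks^k.
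$$
Let $\Phi(f)=\sum_k(-1)^kq_kf^{(k)}(0)$.

We first bound $\Phi(f)$ from above. Replace the Taylor coefficients of each factor of $\psi$ by their moduli. Using $1+u\le e^{\sqrt u}$ and $(\sinh u)/u\le e^u$, we obtain
$$
\sum_k|q_k|s^k\le e^{21m\sqrt{Js}}\qquad(s\ge0).
$$
Cauchy's estimate and $k!=\int_0^\infty u^ke^{-u}\,du$ show that the series for $\Phi(f)$ converges absolutely, with
$$
|\Phi(f)|\le M(d)\int_0^\infty e^{21m\sqrt{Ju/d}-u}\,du\le2M(d)\,e^{221m^2J/d}.\tag{2.3}
$$

For a lower bound, termwise differentiation gives $\Phi(\lambda^ie^{-j\lambda})=(-1)^iq^{(i)}(j)$. Since $q(s)=s^m+O(s^{m+1})$, the terms of (2.2) with $j=0$ contribute $(-1)^mm!$. The terms with $1\le j\le J$ contribute nothing, because $q$ has a zero of multiplicity at least $m$ at $j$.

Let $j>J$ and $|s-j|\le1$. Then $\operatorname{Re}s\ge J$, so $|\operatorname{Im}\alpha\sqrt s|\le4/J\le1/2$ and $|\sin\alpha\sqrt s|^2\le2$. Hence
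$$
|\psi(s)|\le|s|\Big(\frac{2e|s|}J\Big)^J\Big(\frac J{32|s|}\Big)^{J+1}=\frac J{32}\Big(\frac e{16}\Big)^J\le\frac{e^{-J}}{32}.
$$
It follows that $|q^{(i)}(j)|\le m^i(e^{-J}/32)^m$ for $i\le m$.

Cauchy's estimate for $\det(\lambda I-B_0-zB_1)$ on $|\lambda|=m$, $|z|=1$ gives $|c_{ij}|m^i\le(m+R)^m\le(me^J)^m$. The terms with $j>J$ therefore contribute at most $m^2(m/32)^m\le m!/2$ in modulus. Thus $|\Phi(f)|\ge m!/2$. Now (2.3) and $J\le12d^2/m$ prove the lemma. ∎

**Theorem 2.2.** *There are absolute constants $c,C>0$ with the following property. If $T$ satisfies (1.2), $2\le R\le e^m$, and $\mathcal W$ has dimension $m$ and deviation $\varepsilon\le e^{-Cmd}$, then a Ritz value exists and*
$$
|\mu|\le d\,\varepsilon^{c/(md)}.
$$

*Proof.* Put $M_0=e^{6md}$. By (2.1), $M(2d)\le(2d+Re^{2d})^m\le M_0$. The function $\log M(r)$ is convex in $\log r$. Lemma 2.1 therefore gives
$$
M(r)\ge e^{-C_1md}(r/d)^{C_2md}\qquad(0<r\le d),\tag{2.4}
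$$
where $C_2=(6+C_1)/\log2$.

As in [9], the identity $B(0)W^Hx_*=-W^HT(0)(I-WW^H)x_*$ yields $\sigma_{\min}(B(0))\le R\varepsilon/\sqrt{1-\varepsilon^2}$. Hence
$$
|f(0)|\le2R^m\varepsilon\le M_0\varepsilon.\tag{2.5}
$$
This settles the case $\varepsilon=0$.

Otherwise put $r=d\,\varepsilon^{1/(6C_2md)}$, and suppose that $f$ has no zero in $|\lambda|<r$. Then $\log(M_0/|f|)$ is harmonic and nonnegative there. Harnack's inequality and (2.5) give $M(r/2)\le M_0\varepsilon^{1/3}$. Comparing with (2.4), we get
$$
e^{-C_1md}\,2^{-C_2md}\,\varepsilon^{1/6}\le e^{6md}\varepsilon^{1/3}.
$$
This is false for $\varepsilon\le e^{-Cmd}$ if $C$ is large enough. ∎

**Remark 2.3.** The theorem does not require $\lambda_*$ to be simple, and its constants do not depend on $n$. For $R\le m$, the proof uses only norm bounds. It then applies unchanged to $-\lambda I+\sum_kA_ke^{-\tau_k\lambda}$ with $0\le\tau_k\le1$ and $\sum_k\|A_k\|\le R$. By the next section, a single delay is already as bad as any number of delays in this range, up to constants in the exponent.

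## 3. Lower bounds for the error of the Ritz value

We first show how a small problem with a multiple eigenvalue arises as the limit of projections of a well-conditioned problem. The tilting of one basis vector is the device of [13, Example 2].

Let $G(\lambda)=-\lambda I+G_0+G_1e^{-\lambda}$ be $m\times m$, and let $w$ be a unit vector orthogonal to the first coordinate vector $e_1$. Assume that $\det G$ has a zero of multiplicity $N\ge2$ at the origin, and that
$$
G(0)e_1=0,\qquad \beta:=e_1^HG'(0)e_1\ne0,\qquad e_1^H\operatorname{adj}(G(0))\,w\ne0.\tag{3.1}
$$
With $Q=(e_2,\dots,e_m)$ and $\kappa,t>0$, define
$$
T(\lambda)=\begin{pmatrix}G(\lambda)&\kappa Q&\kappa w\\ \kappa Q^H&-\lambda I&0\\0&0&\kappa-\lambda\end{pmatrix},\quad
x_*=\begin{pmatrix}e_1\\0\\0\end{pmatrix},\quad
\mathcal W_t=\operatorname{range}\begin{pmatrix}I\\0\\te_1^H\end{pmatrix}.\tag{3.2}
$$
This is a delay problem of size $2m$. The deviation of $x_*$ from $\mathcal W_t$ is $\varepsilon=t/\sqrt{1+t^2}$. Let $L$ be the compression of $T(0)$ to $x_*^\perp$. Its smallest singular value is the separation used in the eigenvector bounds of [9].

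**Lemma 3.1.** *Under these assumptions:*

1. *$(0,x_*)$ is a simple eigenpair of $T$. If $\kappa\ge\|G_0\|+\|G_1\|$, then its condition number is at most $\sqrt2/|\beta|$, $\sigma_{\min}(L)\ge\kappa/3$, and $\|A_0\|+\|A_1\|\le4\kappa$.*
2. *The Ritz values from $\mathcal W_t$ are the zeros of*
$$
D_t(\lambda)=\det\big(G(\lambda)+t\kappa we_1^H\big)+t^2(\kappa-\lambda)\det\big(Q^HG(\lambda)Q\big).\tag{3.3}
$$
3. *As $\varepsilon\to0$, the ratio $|\mu|/\varepsilon^{1/N}$ has a finite positive limit.*

*Proof.* We have $T(0)x_*=0$ and
$$
L^{-1}=\frac1\kappa\begin{pmatrix}0&I&0\\I&-Q^HG(0)Q/\kappa&-Q^Hw\\0&0&1\end{pmatrix}.
$$
Thus $T(0)$ has rank $2m-1$. The vector $y=(e_1;\,-Q^HG(0)^He_1/\kappa;\,0)$ satisfies $y^HT(0)=0$ and $y^HT'(0)x_*=\beta$, so the eigenvalue is simple. If $\kappa\ge\|G_0\|+\|G_1\|$, then
$$
\|y\|\le\sqrt2,\qquad\|L^{-1}\|\le(1+\sqrt2)/\kappa,\qquad\|A_0\|+\|A_1\|\le(2+\sqrt2)\kappa.
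$$

In the basis displayed in (3.2), the projected matrix is $G+t\kappa we_1^H+t^2(\kappa-\lambda)e_1e_1^H$. Linearity of the determinant in the first column gives (3.3).

Finally, $D_t=\det G+t\kappa\,e_1^H\operatorname{adj}(G)w+O(t^2)$ locally uniformly. By Hurwitz's theorem, $\mu\to0$. The equation $D_t(\mu)=0$ then reads $\gamma_1\mu^N(1+o(1))+\gamma_2t(1+o(1))=0$ with $\gamma_1\gamma_2\ne0$. ∎

We now need a problem $G$ with $N$ comparable to $md$ and coefficients of norm $O(R)$. The next lemma supplies the main factor of its determinant.

**Lemma 3.2.** *Let $b,H,J,K$ be positive integers and let $\rho>0$, with*
$$
2HJK^2\le b,\qquad \rho\ge e^{15J}b/H.\tag{3.4}
$$
*There are real polynomials $\pi_1,\dots,\pi_b$ of degree less than $b$, the moduli of whose coefficients sum to at most $8^{-b}$ in total, such that*
$$
p(\lambda)=(\lambda/\rho)^{2b}+\sum_{j=1}^b\pi_j(\lambda/\rho)\,e^{-j\lambda}
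$$
*has a zero of multiplicity at least $bJK$ at the origin.*

*Proof.* Define
$$
\varphi(u)=u\prod_{l=1}^{K-1}\Big(1-\frac u{l^2}\Big),\qquad h(s)=\prod_{i=1}^J\varphi\Big(\frac{s-i}{2J}\Big).
$$
The zeros of $h$ are the $JK$ distinct integers $\nu=2Jk^2+i$ with $0\le k<K$ and $1\le i\le J$. They satisfy $1\le H\nu\le b$. We claim that
$$
|h(s)|\le6^J\ \text{ for }|s|\le\tfrac12,\qquad |h(s)|\ge1000^{-J}\ \text{ for }|s-\nu|=\tfrac12.\tag{3.5}
$$

The first bound holds because $|\varphi(u)|\le e^{\pi^2/6}<6$ for $|u|\le1$. For the second, note that $\varphi'(0)=1$ and
$$
|\varphi'(k^2)|=\frac{(K-1-k)!\,(K-1+k)!}{2\,(K-1)!^2}\ge\frac12\qquad(1\le k<K).
$$
We have $|k^2-l^2|\ge(k-l)^2$, and $1-u\ge4^{-u}$ on $[0,1/2]$. So for $|\xi|\le1/2$,
$$
|\varphi(k^2+\xi)|=|\xi|\,|\varphi'(k^2)|\prod_{0\le l<K,\ l\ne k}\Big|1+\frac\xi{k^2-l^2}\Big|\ge\frac{|\xi|}2\,4^{-\pi^2/6}\ge\frac{|\xi|}{20}.
$$
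Let $\nu=2Jk^2+i_0$ and $|s-\nu|=1/2$. The numbers $\xi_i=(s-2Jk^2-i)/(2J)$ have modulus at most $1/2$, and
$$
\prod_{i=1}^J|\xi_i|\ge\frac{(i_0-1)!\,(J-i_0)!}{(4J)^J}\ge\frac{J!}{(16J)^J}\ge(16e)^{-J}.
$$
Thus $|h(s)|\ge(320e)^{-J}$, which proves (3.5).

Put $a=2b$, and let $U$ be the Taylor polynomial of $h^b$ at zero through degree $a$. Over a contour enclosing all the poles, set
$$
F(\lambda)=\frac{a!}{2\pi\mathrm i}\oint\frac{e^{-\lambda s}\,U(s)}{s^{a+1}h(s)^b}\,ds.
$$
The rational factor is $O(s^{-bJK-1})$ at infinity. Hence $F^{(l)}(0)=0$ for $l<bJK$. Since $U/h^b=1+O(s^{a+1})$ at zero and $a$ is even, the residue theorem gives
$$
F(\lambda)=\lambda^a+\sum_\nu\sum_{i<b}\gamma_{i\nu}\lambda^ie^{-\nu\lambda},\qquad
\gamma_{i\nu}=(-1)^i\frac{a!}{i!}\operatorname*{Res}_{s=\nu}\frac{(s-\nu)^iU(s)}{s^{a+1}h(s)^b}\in\mathbb R.
$$

By (3.5), the coefficient of $s^l$ in $U$ has modulus at most $2^l6^{Jb}$. Therefore $|U(s)/s^{a+1}|\le(a+1)2^{a+1}6^{Jb}$ for $|s|\ge1/2$. Integrating over $|s-\nu|=1/2$ and using $6000<e^9$, we find
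$$
|\gamma_{i\nu}|\le(a+1)(2a)^{a-i}e^{9Jb}.
$$

Take $p(\lambda)=F(H\lambda)/(H\rho)^a$. It has the stated form, with coefficients $\gamma_{i\nu}(H\rho)^{i-a}$. Since $2a/(H\rho)\le4e^{-15J}$ and $a-i>b$, each has modulus at most
$$
3^be^{9Jb}(4e^{-15J})^b\le32^{-b}.
$$
There are at most $b^2\le4^b$ of them. ∎

We can now prove the main result.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For $m\ge2$ and $2\le R\le e^m$, there are a real problem of the form (3.2) satisfying (1.2) and an integer $N\ge\max\{2,cmd\}$ such that:*

1. *the eigenvalue $0$ is simple, its condition number is at most $\sqrt2$, and $\sigma_{\min}(L)\ge R/12$;*
2. *whenever $0<\varepsilon\le e^{-5md}$, every Ritz value from $\mathcal W_t$ has modulus at least $d\,\varepsilon^{2/N}$;*
3. *as $\varepsilon\to0$, the ratio $|\mu|/\varepsilon^{1/N}$ has a finite positive limit.*

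*Proof.* Take $\kappa=R/4$. We will construct a real $G$ satisfying (3.1) with $\beta=-1$ and $\|G_0\|+\|G_1\|\le\kappa$. Assertions 1 and 3 then follow from Lemma 3.1. In the range of assertion 2 we have $\varepsilon\le t\le2\varepsilon$.

Fix a sufficiently large absolute constant $d_0\ge128$.

**Step 1: the case $d<d_0$.** Take $G=\kappa S-\lambda I$, where $S$ is the upper shift matrix, and $w=e_m$. Then (3.1) holds and $N=m\ge md/d_0$. With $\zeta=\lambda/\kappa$, the equation $D_t=0$ becomes
$$
\zeta^m-t=t^2(1-\zeta)\zeta^{m-1}.
$$
A root with $|\zeta|\le1$ satisfies $|\zeta|^m\ge t-2t^2\ge\varepsilon/2$. So every Ritz value has modulus at least $\varepsilon^{1/m}/4$. This is at least $d\,\varepsilon^{2/m}$, because $\varepsilon^{1/m}\le e^{-5d}$.

**Step 2: parameters for $d\ge d_0$.** By (2.1), $m\ge d_0$ and $R\ge d^2$. Put
$$
b=\lfloor m/3\rfloor\ge m/4,\qquad\rho=R/64\ge2d,\qquad C_3=64e^{15}.
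$$
We choose $H$ and $J$ as follows, and then set $K=\lfloor\sqrt{b/(2HJ)}\rfloor$.

- If $R\le C_3m$, take $J=1$ and $H=\lceil C_3m/R\rceil\le2C_3m/R$. Then $b/(2H)\ge d^2/(16C_3)\ge1$ by the choice of $d_0$. Hence $JK\ge d/(8\sqrt{C_3})$.
- If $R>C_3m$, take $H=1$ and $J=\lfloor\frac1{15}\log\frac R{64m}\rfloor$. Then $1\le J\le m/15\le b/2$ and $\log(1+R/m)\le35J$. Hence $JK\ge\sqrt{mJ/32}\ge d/34$.

In both cases (3.4) holds. Let $p$ be given by Lemma 3.2. It is not identically zero, and its multiplicity $N$ at the origin satisfies $N\ge bJK\ge\max\{2,cmd\}$.

**Step 3: realization by matrices of controlled norm.** Put $a=2b$, $\ell=m-a\ge b$, $\zeta=\lambda/\rho$ and $z=e^{-\lambda}$. Write
$$
(1+\zeta)^j\pi_j(\zeta)=\sum_{i<a}g_{ij}\zeta^i\qquad(1\le j\le b),
$$
and let $g_{ij}=0$ for $j>b$. Then $\sum|g_{ij}|\le4^{-b}$.

Let $E(\lambda)=-\zeta I+E_0+zE_1$ be the matrix that sends $(u_0,\dots,u_{a-1},v_1,\dots,v_\ell)$ to the vector with entries
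$$
\begin{aligned}
&u_{i+1}-\zeta u_i&&(0\le i\le a-2),\\
&-v_1-\zeta u_{a-1},\\
&z\Big(v_{j+1}+\sum_ig_{ij}u_i\Big)-(1+\zeta)v_j&&(1\le j\le\ell),
\end{aligned}
$$
where $v_{\ell+1}=0$. We have $\|E_0\|\le\sqrt2$ and $\|E_1\|\le2$. Let $w=e_a$, the coordinate vector of $u_{a-1}$.

For $\zeta\ne-1$, eliminating the $v_j$ with the last $\ell$ rows gives
$$
v_1=\sum_j\Big(\frac z{1+\zeta}\Big)^j\sum_ig_{ij}u_i.
$$
The Schur complement has companion form. Therefore, for every scalar $\delta$,
$$
\det\big(E(\lambda)+\delta we_1^T\big)=(-1)^m(1+\zeta)^\ell\,\big(p(\lambda)-\delta\big).\tag{3.6}
$$

Let $v^*$ have all $u$-coordinates zero and $v_j=\sum_{k\ge j}g_{0k}$. Then $\|v^*\|\le1$. Since $v_1=p(0)=0$, we have $E(0)(e_1+v^*)=0$. The matrix $X=I+v^*e_1^T$ satisfies
$$
\|X\|\le2,\qquad\|X^{-1}\|\le2,\qquad Xw=w,\qquad e_1^TX=e_1^T.
$$
Define $G=\rho X^{-1}EX$. Then $G(0)e_1=0$ and $\|G_0\|+\|G_1\|\le14\rho\le\kappa$. The first row of $E_1$ vanishes, so $\beta=-1$. Formula (3.6) remains true with $G/\rho$ in place of $E$. It shows that $\det G$ has multiplicity $N$ at the origin, and its derivative in $\delta$ gives the last condition in (3.1).

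**Step 4: a disc without Ritz values.** Put $\Gamma=e^{5md}$. For $|\lambda|\le d$ we have
$$
|\zeta|\le\tfrac12,\qquad\|G(\lambda)\|\le15\rho e^d,\qquad|\kappa-\lambda|\le17\rho.
$$
Since $\kappa=16\rho$, formulas (3.3) and (3.6) show that a Ritz value $\lambda$ in this disc satisfies
$$
|p(\lambda)-16t|\le t^2(34e^d)^m\le t^2\Gamma\le2t.
$$
In particular, $|p(\lambda)|\ge\varepsilon$.

On the same disc, $|p|\le1+e^{bd}\le\Gamma$. Schwarz's lemma gives $|p(\lambda)|\le\Gamma(|\lambda|/d)^N$. Hence $(|\lambda|/d)^N\ge\varepsilon/\Gamma\ge\varepsilon^2$. Ritz values outside the disc satisfy assertion 2 trivially. ∎

Theorems 2.2 and 3.3 together determine how accurate a subspace must be to guarantee a prescribed eigenvalue error.

**Corollary 3.4.** *There are absolute constants $c,C,\eta_0>0$ such that the following holds for $m\ge2$, $2\le R\le e^m$ and $0<\eta\le\eta_0$. Under (1.2), the condition $\varepsilon\le(\eta/d)^{Cmd}$ guarantees $|\mu|\le\eta$. The condition $\varepsilon\le(\eta/d)^{cmd}$ does not, even for the well-conditioned problems of Theorem 3.3.*

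*Proof.* The first assertion follows from Theorem 2.2. For the second, take $\varepsilon=(2\eta/d)^{N/2}$ in Theorem 3.3. If $\eta_0$ is small enough, then $\varepsilon\le e^{-5md}$ and $\varepsilon\le(\eta/d)^{N/4}$, while $|\mu|\ge2\eta$. ∎

**Remark 3.5.** For small $t>0$, the $N$ Ritz values that tend to zero are all simple. Indeed, at each of them $t=O(|\lambda|^N)$ and $D_t'(\lambda)=N\gamma_1\lambda^{N-1}(1+o(1))+O(t)\ne0$. Thus $m_\mu=1$, although the order is $1/N$. When $N>m$, these examples lie outside the hypotheses of the Ritz value estimate in [9], and they show that those hypotheses cannot be dropped.

## 4. Convergence of the Ritz vector and the refined Ritz vector

The subspace $\mathcal W_t$ contains a vector with error $\varepsilon$. We show that neither method attains this accuracy.

We need one observation. Suppose that $G(0)$ has rank $m-1$ and null vector $e_1$, and that $N\ge2$. Then $\operatorname{adj}G(0)=e_1y_0^H$ for a nonzero left null vector $y_0$, and $0=(\det G)'(0)=y_0^HG'(0)e_1$. Hence
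$$
G'(0)e_1\in\operatorname{range}G(0).\tag{4.1}
$$

**Theorem 4.1.** *For a fixed problem (1.2) with simple eigenvalue $0$, we have $\sin\angle(\widehat x,x_*)=O(\varepsilon+|\mu|)$ as $\varepsilon,\mu\to0$.*

*For each problem of Lemma 3.1, and in particular those of Theorem 3.3, there is $\gamma_T>0$ such that every Ritz vector and every refined Ritz vector from $\mathcal W_t$ associated with $\mu$ satisfy*
$$
\sin\angle(\widetilde x,x_*)\ge\gamma_T\,\varepsilon^{1/N},\qquad\sin\angle(\widehat x,x_*)\ge\gamma_T\,\varepsilon^{1/N}
$$
*for all sufficiently small $\varepsilon$.*

*Proof.* Let $\sigma_2>0$ be the second smallest singular value of $T(0)$. Some unit vector $v\in\mathcal W$ has $\|T(0)v\|\le R\varepsilon$. By minimality of $\widehat x$,
$$
\sigma_2\sin\angle(\widehat x,x_*)\le\|T(0)\widehat x\|\le R\varepsilon+2\|T(\mu)-T(0)\|.
$$
This proves the first assertion.

For the second, let $u$ be either approximate eigenvector. By Lemma 3.1, it suffices to exclude $\sin\angle(u,x_*)=o(|\mu|)$ along a sequence $t\to0$. Along such a sequence, after a change of phase, $u=x_*+o(|\mu|)$. Therefore
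$$
T(\mu)u=\mu\,(G'(0)e_1;\,0;\,0)+o(|\mu|).\tag{4.2}
$$
If $u$ is a Ritz vector, then $0=u^HT(\mu)u=\mu\beta+o(|\mu|)$, a contradiction.

If $u$ is a refined Ritz vector, the first-order condition for its minimality is
$$
(T(\mu)v)^HT(\mu)u=\|T(\mu)u\|^2\,v^Hu\qquad(v\in\mathcal W_t).
$$
By (4.1), choose $\xi\perp e_1$ with $G(0)\xi=G'(0)e_1$. The vector $v=(\xi;0;0)$ belongs to every $\mathcal W_t$. For this $v$, (4.2) makes the left side $\mu\|G'(0)e_1\|^2+o(|\mu|)$ and the right side $O(|\mu|^2)$. This is impossible, since $\|G'(0)e_1\|\ge|\beta|>0$. ∎

## 5. Convergence orders for coefficients of arbitrary size

We now drop the restriction on $R$ and allow constants to depend on $T$ and $m$.

**Lemma 5.1.** *Fix $T$ and $m$. Suppose that $f$ in (2.2) has multiplicity at most $N$ at the origin for every $m$-dimensional subspace containing $x_*$. Suppose also that $|f(0)|=O(\varepsilon^k)$ uniformly over all $m$-dimensional subspaces. Then $|\mu|=O(\varepsilon^{k/N})$ uniformly as $\varepsilon\to0$.*

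*Proof.* It suffices to prove the estimate along a subsequence of any sequence of subspaces with $\varepsilon\to0$. Choose the subsequence so that the orthonormal bases converge. The limit subspace contains $x_*$, and its determinant has multiplicity $s$ at the origin, where $1\le s\le N$.

By Hurwitz's theorem, on a small fixed disc we eventually have $f=g\prod_{i=1}^s(\lambda-\mu_i)$, where $\mu_i\to0$ and $g$ has no zeros. The minimum modulus principle bounds $|g(0)|$ away from zero. Thus $|\mu|^N\le|\mu|^s=O(|f(0)|)$. ∎

For the matching example we use the following form of Dixon's theorem [4]; see Beauville [1, Theorem A and Proposition 1.11].

**Lemma 5.2.** *Let $\mathcal C\subset\mathbb P^2$ be a reduced irreducible complex curve of degree $m$. Let $\mathcal L$ be a line bundle on $\mathcal C$ with $H^0(\mathcal L)=H^1(\mathcal L)=0$. Then there is an $m\times m$ matrix $\mathsf M$ of linear forms giving an exact sequence*
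$$
0\to\mathcal O_{\mathbb P^2}(-2)^m\xrightarrow{\ \mathsf M\ }\mathcal O_{\mathbb P^2}(-1)^m\to\mathcal L\to0.
$$

Such an $\mathcal L$ exists on every such curve. Start with $\mathcal O_{\mathcal C}(k)$ for large $k$, so that $H^1=0$. While $H^0\ne0$, subtract a smooth point at which some section does not vanish. This lowers both $\dim H^0$ and the Euler characteristic by one, so $H^1$ remains zero. The exact sequence shows that $\det\mathsf M$ defines $\mathcal C$ and that $\mathsf M$ has rank $m-1$ at every point of $\mathcal C$.

**Theorem 5.3.** *Let $m\ge2$ and $N_m=m(m+3)/2$. For every problem (1.2), $|\mu|=O(\varepsilon^{1/N_m})$ uniformly over $m$-dimensional subspaces as $\varepsilon\to0$. If the eigenvalue is simple, the same bound holds for $\sin\angle(\widehat x,x_*)$.*

*There are a complex problem of size $2m$ with a simple eigenvalue and a family of $m$-dimensional subspaces for which both errors have order exactly $1/N_m$.*

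*Proof.* The functions $\lambda^ie^{-j\lambda}$ with $i+j\le m$ form a basis of solutions of
$$
\prod_{j=0}^m(\partial_\lambda+j)^{m+1-j}f=0.
$$
This equation has order $N_m+1$, so a nonzero solution has multiplicity at most $N_m$ at the origin. The upper bounds follow from Lemma 5.1, the first inequality of (2.5), and Theorem 4.1.

By counting dimensions, there is a nonzero polynomial $P(\lambda,z)$ of degree at most $m$ such that $P(\lambda,e^{-\lambda})$ has multiplicity $N_m$ at the origin. Its coefficient of $\lambda^m$ is nonzero, since otherwise this function would solve an equation of order $N_m$. The polynomial is irreducible, since factors of degrees $k$ and $m-k$ would give multiplicity at most $N_k+N_{m-k}<N_m$.

Apply Lemma 5.2 to the projective closure of $P=0$. The coefficient matrix of $\lambda$ in $\mathsf M$ is nonsingular, because $P$ contains $\lambda^m$. Multiplying by its negative inverse, we obtain a matrix $-\lambda I+G_0+zG_1$ whose determinant is a nonzero multiple of $P$. Setting $z=e^{-\lambda}$ gives $G(\lambda)$ with $N=N_m$ and $\operatorname{rank}G(0)=m-1$.

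It remains to arrange (3.1). Let $x_0$ span the null space of $G(0)$. If $G'(0)x_0=0$, then $G_1x_0=-x_0$ and $G_0x_0=x_0$. In that case $1-\lambda-z$ divides $P$, which is impossible. So there is a linear functional that vanishes at neither $x_0$ nor $G'(0)x_0$.

Change to a basis consisting of $x_0$ and a basis of the kernel of this functional. Then $G(0)e_1=0$ and $\beta\ne0$. By (4.1), the hyperplane $\operatorname{range}G(0)$ differs from $e_1^\perp$. Any unit vector $w\in e_1^\perp$ outside that range satisfies the last condition of (3.1). Lemma 3.1 and Theorem 4.1 complete the proof. ∎

**Example 5.4.** For $m=2$ the extremal problem can be written down explicitly. Put $\omega=1-e^{-\lambda}$ and
$$
T(\lambda)=\begin{pmatrix}-\lambda&3-\omega/6&0&0\\-3\omega&9-4\omega-\lambda&3&3\\0&3&-\lambda&0\\0&0&0&3-\lambda\end{pmatrix},\qquad\mathcal W_t=\operatorname{span}\{e_1+te_4,\ e_2\}.
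$$
The eigenvalue $0$ is simple, with right eigenvector $e_1$, left eigenvector $e_1-e_3$ and condition number $\sqrt2$. The leading $2\times2$ block has determinant
$$
\lambda^2+4\lambda\omega-\tfrac12\omega^2-9\lambda+9\omega=\tfrac1{30}\lambda^5+O(\lambda^6).
$$
By (3.3), $|\mu|\sim(270\,\varepsilon)^{1/5}$. At $\varepsilon=10^{-10}$ this asymptotic expression is about $0.03$. For a standard eigenvalue problem, the order on two-dimensional subspaces is never below $1/2$.

Our last result shows that such examples cannot be Hermitian at a real eigenvalue.

**Theorem 5.5.** *If $A_0$ and $A_1$ are Hermitian and $\lambda_*$ is real, then $|\mu-\lambda_*|=O(\varepsilon^{1/m})$ uniformly over $m$-dimensional subspaces as $\varepsilon\to0$.*

*Proof.* The normalization (1.2) keeps the coefficients Hermitian. Choose the normalized projection of $x_*$ as the first column of $W$. Since $x_*$ is both a left and a right null vector of $T(0)$, the first row and column of $B(0)$ are $O(\varepsilon)$, and their common entry is $O(\varepsilon^2)$. Hence $|f(0)|=O(\varepsilon^2)$. By Lemma 5.1, it suffices to bound the multiplicity of $f$ at the origin by $2m$ whenever $B_0$ and $B_1$ are Hermitian.

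We show that $f$ has at most $2m$ zeros in the strip $|\operatorname{Im}\lambda|<\pi$ when $B_1$ is nonsingular. The multiplicity bound for singular $B_1$ then follows from a small perturbation and Rouché's theorem.

Deform $B_0$ to zero, and move the eigenvalues of $B_1$ to $\pm1/e$ without crossing zero. On the boundary of the strip, $B(\lambda)$ is a Hermitian matrix plus $\mp\mathrm i\pi I$, so it is nonsingular. Far to the right the term $\lambda I$ dominates, and far to the left $B_1e^{-\lambda}$ dominates, uniformly during the deformation. The number of zeros in the strip is therefore constant.

At the end, $f$ is a product of $m$ factors $\lambda\mp e^{-1-\lambda}$. Write $\lambda=u+\mathrm iv$ with $|v|<\pi$.

- A zero of $\lambda-e^{-1-\lambda}$ satisfies $v=-e^{-1-u}\sin v$, so it is real. There is exactly one real zero, and it is simple.
- A nonreal zero of $\lambda+e^{-1-\lambda}$ would satisfy both $e^{-1-u}=v/\sin v>1$ and $u=-v\cot v>-1$, which is impossible. The only real zero is the double zero $-1$.

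Each factor thus has at most two zeros in the strip. ∎

## 6. Concluding remarks

For problems with one delay and $2\le R\le e^m$, the worst-case order of the Ritz value is
$$
\Theta\Big(m^{-3/2}\big(\log(1+R/m)\big)^{-1/2}\Big).
$$
For unrestricted coefficients it is exactly $2/(m(m+3))$. At a simple eigenvalue, the refined Ritz vector has the same worst-case orders. These results limit any extension of the estimates of [9] that makes no assumption on the projected problem. All projections are regular, and in Theorem 3.3 the eigenpair is uniformly well conditioned, so the loss comes from the extraction alone.

The bounds concern the worst case over subspaces. They do not say how often a particular iterative method produces such subspaces. The absolute constants have not been optimized, and those in our proofs are large. The sharp constant in the exponent and the corresponding law for a fixed number of delays with $R>m$ are not determined here.
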